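\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{charter}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,microtype}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}\hspace{0.6em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\setlist{itemsep=2pt,topsep=2pt}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\LARGE\bfseries Can Late Errors Change What a Diffusion Model Draws?\par}
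\vspace{12pt}

\noindent{\bfseries
A diffusion model settles the class of its image while that image is still very noisy, and then takes many more steps, none of them perfect. The standard theory charges every error in full, so it says nothing once the errors add up to a few nats. We prove that late errors are discounted. Take any data distribution, in any dimension, and any weighting $\varphi\le1$ that grows with the noise variance $t$. Then the $\varphi$-weighted error along the sampler's trajectories bounds the KL divergence between generated and real images, once both receive fresh noise of variance $\int_{\varphi<1}\dd t/\varphi$. The constant is one, no smoothness constant appears, and this variance is essentially the smallest possible. An error made at noise level $\sigma$ therefore affects a class decided at level $s$ with a weight of only about $(\sigma/s)^2$. The same bound holds for the model's committors. A denoising loss on real images can replace the error along trajectories if the network's error grows with slope below one under input perturbations, and this fails for every slope above one. Finally, for any mixture of log-concave components in a ball of radius $R$, the DDPM sampler gets the class proportions right with a number of steps that is polynomial in $R/s$, polylogarithmic in the final noise level and the number of components, and otherwise independent of the dimension.
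\par}

\section{Introduction}

Stop a diffusion model well before it has finished and you can usually tell what it is going to draw. On CIFAR-10, \citet{khilar2026} finds that the choice between vehicle and animal is made at a noise level of about $2.4$, although the sampler goes on to $0.05$. The same study finds that a strong pretrained model commits much as its data do, apart from a modest skew in class proportions, part of which is due to the sampler's finite steps.

Existing guarantees cannot explain why the skew is modest. They add up the errors of all steps in nats, and are useful only if the total for the whole image is below about one \citep{chen2023,benton2024}. An excess of a hundredth of a nat per coordinate is already thirty nats on CIFAR-10. One would like to answer that errors in fine texture arrive too late to matter for the class. That answer raises two questions.

\emph{Why should a late error be harmless?} The denoiser of multimodal data is very far from being a contraction. A small error moves the image to a place where the exact denoiser may itself point somewhere else. Even at a low noise level $\sigma$, an image in $d$ dimensions still has a distance of order $\sigma\sqrt d$ to travel.

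\emph{Harmless to what?} Late errors certainly change the output. We need a comparison of finished images that ignores texture but sees everything that was decided early, without our having to name those features in advance.

We answer both questions for arbitrary data. Our results are:
\begin{enumerate}[leftmargin=*]
\item \textbf{Late errors are discounted.} Every monotone weighting of the step errors bounds the divergence between generated and real images after both are re-noised by an explicit amount. That amount is optimal up to an additive term (Section~\ref{sec:main}).
\item \textbf{Commitment survives them.} The same weighted error bounds the gap between the model's committors and the data's. A correction of class proportions that acts only after the decision is more expensive by the squared ratio of the two noise levels (Section~\ref{sec:commit}).
\item \textbf{A loss on real images is enough, up to a sharp threshold.} For any network, late errors on real images enter in full only at second order. If the error grows with slope below one away from the noised data, the second-order term disappears (Section~\ref{sec:network}).
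\item \textbf{The number of steps is set by the decision.} For mixtures of log-concave components of any shapes, the step count needed for correct class proportions is polynomial in the ratio of the data's radius to the \emph{decision} noise level. Earlier bounds of this kind use the \emph{final} noise level (Section~\ref{sec:sampler}).
\end{enumerate}
The proofs are in the appendices.

\begin{table}[t]
\centering
\caption{Terms used throughout.}
\small
\begin{tabular}{p{3.6cm}p{11.2cm}}
\toprule
term & meaning\\
\midrule
noise variance $t=\sigma^2$ & Generation runs from a large $T$ down to $t_0=\sigma_{\min}^2$. \emph{Late} means small $t$.\\
step error $a_j$ & KL divergence of one step of the sampler from the exact reverse step, averaged over the states that the sampler visits.\\
re-noising & Adding fresh Gaussian noise to a finished image.\\
decided at level $s$ & The class of a real image can still be read after re-noising at level $s$.\\
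committor & The law of the final label, given a half-finished image.\\
weighting $\varphi$ & The share of an error that is charged. It is smaller for later errors.\\
resolution $S(\varphi)$ & The variance of re-noising at which that share is enough.\\
\bottomrule
\end{tabular}
\end{table}

\section{Two Ways to Measure a Sampler's Error}
\label{sec:background}

\para{The setting.}
Let $\mu$ be any probability distribution on $\R^d$. Draw a clean image $y\sim\mu$ and set $Y_t=y+W_t$, with $W$ a standard Brownian motion. Write $\gamma_t=\mathcal N(0,tI)$ and $p_t=\mu*\gamma_t$. The exact denoiser is $D(x,t)=\E[y\mid Y_t=x]$, and the score is $\nabla\log p_t(x)=(D(x,t)-x)/t$. The letter $\xi$ always denotes a standard Gaussian vector.

Fix noise variances $0<t_0<\dots<t_n=T$. A \emph{sampler} is any random sequence $X_n,\dots,X_0$, generated in that order, in which $X_j$ is meant to imitate $Y_{t_j}$. Its output has law $\nu=\Law(X_0)$, and its target is $p=p_{t_0}$.

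\para{Step errors: one step at a time.}
Let $P_j(\cdot\mid x)$ be the law of $Y_{t_j}$ given $Y_{t_{j+1}}=x$. The step errors are
\[
a_j=\E\,\KL\big(\Law(X_j\mid X_{j+1},\dots,X_n)\,\big\|\,P_j(\cdot\mid X_{j+1})\big)\quad(j<n),\qquad a_n=\KL(\Law(X_n)\,\|\,p_T).
\]
They include the network's mistakes, the discretisation and any guidance. The chain rule gives the standard guarantee
\begin{equation}
\KL(\nu\,\|\,p)\le\sum_{j=0}^n a_j.
\label{eq:standard}
\end{equation}

\para{Re-noising: the finished images.}
To compare outputs at level $s$, add noise of that level to both and take $\KL(\nu*\gamma_{s^2}\,\|\,p*\gamma_{s^2})$. This controls every feature that is decided by level $s$. Suppose the images carry classes. We call the classes \emph{$\varepsilon$-decided at level $s$} if some classifier $\hat c$ recovers the class from $Y_{t_0}+s\xi$ with error probability at most $\varepsilon$. The \emph{label} of a finished image $x$ is then $\hat c(x+s\xi)$, as in randomised smoothing \citep{cohen2019}. The label proportions $f$ of real images are within $\varepsilon$ of the true class proportions, and those of generated images, $f'$, satisfy
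\begin{equation}
\KL(f'\,\|\,f)\le\KL(\nu*\gamma_{s^2}\,\|\,p*\gamma_{s^2}).
\label{eq:labels}
\end{equation}

The re-noised output is not the state that the sampler passed through at level $s$. That state obviously ignores later errors. The re-noised output depends on all of them.

\section{Late Errors Are Discounted}
\label{sec:main}

\subsection{The weighted bound}

A \emph{weighting} is a sequence $0<\varphi_0\le\varphi_1\le\dots\le\varphi_n=1$. Its \emph{resolution} is
\[
S(\varphi)=\sum_{j:\ \varphi_j<1}\frac{t_{j+1}-t_j}{\varphi_j}.
\]

\begin{theorem}
\label{thm:main}
For every data distribution, every sampler, every weighting and every $S\ge S(\varphi)$,
\[
\KL(\nu*\gamma_S\,\|\,p*\gamma_S)\;\le\;\sum_{j=0}^n\varphi_j\,a_j.
\]
\end{theorem}

The choice $\varphi\equiv1$, $S=0$ is Equation~\eqref{eq:standard}. For other weightings, the idea is to read the sampler's trajectory in the noising direction. In that direction the exact process is a Brownian motion and the denoiser does not appear, so there is nothing that could amplify an error. Each nat of error can then do one of two things. It can reweight the images at the current noise level, or it can give the Brownian motion a drift. A drift that costs $a$ nats during a time $t$ displaces the image by at most $\sqrt{2ta}$ in root mean square, in any dimension. Re-noising with variance $S$ hides that displacement at a price of $ta/S$ nats. The proof tracks a weighted average of the plain and the re-noised divergence, chosen so that the two effects balance (Appendix~\ref{app:main}).

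In continuous time, the sampler runs backwards from $T$ to $t_0$ with unit Brownian noise and drift $\nabla\log p_t(X_t)+e_t$. The error $e_t$ may depend on the whole trajectory so far. For a network $\hat D$ it is $(\hat D-D)(X_t,t)/t$. To make the exact equation well posed, we assume in continuous time that $\mu$ is Gaussian or has bounded support. The size of the support plays no role.

\begin{corollary}
\label{cor:cont}
Let $\varphi:[t_0,T]\to(0,1]$ be nondecreasing, and let $S\ge S(\varphi):=\int_{\{\varphi<1\}}\dd t/\varphi(t)$. Then
\begin{equation}
\KL(\nu*\gamma_S\,\|\,p*\gamma_S)\le\KL(\Law(X_T)\,\|\,p_T)+\frac12\int_{t_0}^T\varphi(t)\,\E|e_t|^2\,\dd t.
\label{eq:cont}
\end{equation}
\end{corollary}

\subsection{Two useful weightings}

\para{Errors confined to low noise.}
Suppose the sampler is exact until it reaches the grid level $\sigma$, and let $s>\sigma$. Give the remaining steps the weight $\sigma^2/s^2$. The resolution is at most $s^2$, so
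\begin{equation}
\KL(\nu*\gamma_{s^2}\,\|\,p*\gamma_{s^2})\le\frac{\sigma^2}{s^2}\sum_j a_j.
\label{eq:discount}
\end{equation}

\para{Errors at all levels.}
Let $s>\sigma_{\min}$, put $\Lambda=1+\log(s^2/t_0)$ and $r=s^2/\Lambda\ge t_0$, and take $\varphi(t)=\min(1,t/r)$. The resolution is at most $r\log(r/t_0)\le s^2$. With log-uniform noise levels, this is the min-SNR weighting used in training \citep{hang2023}. If the sampler starts from $p_T$ and $\E|(\hat D-D)(X_t,t)|^2\le\delta^2$ for all $t$, the right side of Equation~\eqref{eq:cont} is at most $\delta^2\Lambda/2r$. Pinsker's inequality gives
\[
\TV(\nu*\gamma_{s^2},\,p*\gamma_{s^2})\le\frac{\Lambda\,\delta}{2s}.
\]
The standard bound is $\delta/2\sigma_{\min}$. So the Euclidean error that a class can tolerate is set by its decision level, up to a logarithm.

\subsection{Could less re-noising do?}

\begin{proposition}
\label{prop:sharp}
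Let $\varphi:[t_0,\infty)\to(0,1]$ be nondecreasing and equal to one beyond $r\ge t_0$. If Equation~\eqref{eq:cont} holds with a given $S$ for all $T$, all errors and all one-dimensional Gaussian data, then $S\ge S(\varphi)-r$. If it holds only with its right side multiplied by a constant $C$, then $S\ge S(\varphi)/4C-2r$.
\end{proposition}

So the discount in Equation~\eqref{eq:discount} is asymptotically exact as $\sigma/s\to0$. We also get a complete criterion. A weighting that equals one at high noise controls the re-noised output uniformly as $t_0\to0$ if and only if $1/\varphi$ is integrable at zero. The min-SNR weighting just fails this test, and the logarithm in its resolution cannot be removed.

\section{What Happens to Commitment}
\label{sec:commit}

\subsection{The model's committors}

The model-versus-data comparison of \citet{khilar2026} relates half-finished images to final classes, and it is justified there for a perfect score. The next result extends it to imperfect samplers.

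\begin{theorem}
\label{thm:committor}
Fix $1\le i\le n$ and a weighting with $\varphi_j=1$ whenever $t_{j+1}>t_i/2$. Let $s^2\ge4S(\varphi)$, and let $\Pi_x$ be the law of $Y_{t_0}+s\xi$ given $Y_{t_i}=x$. Then
\[
\E\,\KL\big(\Law(X_0+s\xi\mid X_i,\dots,X_n)\,\big\|\,\Pi_{X_i}\big)\le\sum_{j<i}\varphi_ja_j.
\]
If the classes are $\varepsilon$-decided at level $s$, then the joint law of $(X_i,\dots,X_n)$ and the label of the output is within
\[
\varepsilon+\Big(\frac12\sum_{j=0}^n\varphi_ja_j\Big)^{1/2}
\]
in total variation of the joint law of $(Y_{t_i},\dots,Y_{t_n})$ and the true class.
\end{theorem}

Applying $\hat c$ to both sides of the first bound compares the model's committor with the data's. Errors made above $t_i$ do not appear on its right side. However large they are, they only change which half-finished images are reached, and the exact continuation from those images is a reweighting of $p$. A model can therefore have accurate committors and wrong class proportions at the same time, as observed on CIFAR-10.

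\subsection{Where must a correction act?}

\citet{khilar2026} corrects class proportions by guidance, and leaves open at which noise levels the guidance has to act. Used at all levels, it is cheap. The exact sampler for data reweighted from class proportions $f$ to $f'$ has total step error at most $\KL(f'\|f)$.

Now suppose an otherwise exact sampler is changed only below a level $\sigma<s$, and that its label proportions move from $f$ to $f'$. Equations~\eqref{eq:labels} and~\eqref{eq:discount} give
\[
\sum_ja_j\ge\frac{s^2}{\sigma^2}\,\KL(f'\,\|\,f).
\]
A correction that begins at a tenth of the decision level must depart from the exact steps by a hundred times as many nats. This holds for every dataset and every method of steering.

\section{Errors of the Network}
\label{sec:network}

Step errors are averaged over the sampler's own states, while training sees only noised real images. Let $\mu$ have bounded support and let $\hat D$ be Lipschitz in $x$, with any constant, and of linear growth, both uniformly on $[t_0,T]$. Start the continuous sampler from $p_T$. Another start adds its distance from $p_T$ to the bounds below. The weighted excess training loss is
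\[
\mathcal L_\varphi=\frac12\int_{t_0}^T\varphi(t)\,\frac{\bar\delta(t)^2}{t^2}\,\dd t,\qquad\bar\delta(t)^2=\E|(\hat D-D)(Y_t,t)|^2,
\]
and $\mathcal L_1$ is its unweighted version. We write $\|\cdot\|_q$ for the $L^q$ norm of a random vector.

\begin{theorem}
\label{thm:network}
(a) For every such network and every $S\ge S(\varphi)$,
\[
\TV(\nu*\gamma_S,\,p*\gamma_S)\le\sqrt{\mathcal L_\varphi}+7\mathcal L_1.
\]
(b) Let $t_0<r\le T$ and $0\le L<1$. Suppose that for every $t\le r$, every $y$ in the support of $\mu$, and every random vector $U$, possibly dependent on $\xi$,
\begin{equation}
\big\|(\hat D-D)(y+\sqrt t\,\xi+U,\,t)\big\|_2\le\delta_*(t)+L\|U\|_2.
\label{eq:slope}
\end{equation}
Then for $S\ge r\log(r/t_0)$,
\[
\TV(\nu*\gamma_S,\,p*\gamma_S)\le\frac12\Big(\int_r^T\frac{\bar\delta(t)^2}{t^2}\,\dd t\Big)^{1/2}+\frac1{2(1-L)}\Big(\int_{t_0}^r\frac{\delta_*(t)^2}{rt}\,\dd t\Big)^{1/2}.
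\]
(c) For every $L>1$ there is a sequence of one-dimensional examples satisfying Equation~\eqref{eq:slope} in which both integrals in (b) tend to zero, while the distance at $S=r\log(r/t_0)$ tends to one.
\end{theorem}

Part (a) replaces the usual $\sqrt{\mathcal L_1}$ by $\mathcal L_1$ for the discounted share of the error. Part (b) allows $\mathcal L_1$ to be arbitrarily large. Its condition concerns only the difference $\hat D-D$, so both denoisers may be very steep. It holds, for example, if that difference is $L$-Lipschitz and $\delta_*(t)$ is the largest root-mean-square error on a single noised image. The reason it suffices is that the sampler's state is always a noised real image plus a perturbation, and on average the perturbation is no larger than the errors that caused it (Appendix~\ref{app:network}).

\section{Errors of the Sampler}
\label{sec:sampler}

Finite steps skew class proportions even when the denoiser is exact. We study the DDPM step \citep{ho2020},
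\begin{equation}
X_j=\frac{t_j}{t_{j+1}}X_{j+1}+\Big(1-\frac{t_j}{t_{j+1}}\Big)D(X_{j+1},t_{j+1})+\sqrt{\frac{t_j(t_{j+1}-t_j)}{t_{j+1}}}\;\xi_j,\qquad X_n\sim\gamma_T,
\label{eq:ddpm}
\end{equation}
on the geometric grid $t_j=t_0(1+h)^j$.

\begin{theorem}
\label{thm:sampler}
There is a universal constant $c\in(0,1)$ with the following property. Let $\mu$ be a mixture of $K$ log-concave distributions supported in the ball of radius $R$ about the origin of $\R^d$. Let $0<\varepsilon\le1$ and $\sigma_{\min}<s\le R$, and put
\[
\Lambda=1+\log\frac{s^2}{\sigma_{\min}^2},\qquad\lambda=\log(8K),\qquad\eta=c\,\frac{\varepsilon^2s^2}{R^2\Lambda^2}.
\]
If $h\le\eta^{24}/\lambda^{12}$ and $T\ge R^2/\varepsilon^2$, then the output of Equation~\eqref{eq:ddpm} satisfies
\[
\KL(\nu*\gamma_{s^2}\,\|\,p*\gamma_{s^2})\le\varepsilon^2\qquad\text{and}\qquad\KL(\nu\,\|\,p)\le\varepsilon^2s^2/\sigma_{\min}^2.
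\]
In particular, a number of steps polynomial in $R/s$, $1/\varepsilon$, $\log K$ and $\log(R/\sigma_{\min})$ suffices.
\end{theorem}

The components may have any weights and shapes, may overlap, and may have full dimension. They need not be the classes: the conclusion covers all features decided by level $s$ at once. For images in $[-1,1]^d$ whose classes are decided at a fixed fraction of $R=\sqrt d$, the step count is polylogarithmic in $d$.

The difficulty is that the sampler may have strayed many nats from the data, so estimates that hold on noised data say nothing about its states. Inside one component a step is always accurate. The danger is that the sampler lingers on a boundary between components. We rule this out with an entropy argument. Near such a boundary each step expands volume and so creates entropy, but a drift assembled from $K$ fixed vectors has room for very little entropy (Appendix~\ref{app:sampler}).

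\section{Related Work}

\para{Commitment in diffusion models.}
Speciation times and critical windows have mostly been analysed for the exact score \citep{biroli2024,li2024,li2025blink}. Our question comes from the measurements of \citet{khilar2026}. \citet{bozorgnia2026} controls the committor of a learned sampler by the unweighted score error down to a stopping level, and points out that continuing below that level leaves a further term. Theorem~\ref{thm:committor} bounds the effect of such a continuation at a discount.

\para{How errors accumulate.}
The closest work is that of \citet{giapitzakis2026}, who bound the error of an individual statistic by a term specific to that statistic plus the full unweighted loss. Theorem~\ref{thm:network}(a) has the same shape. Their bound needs only the training loss, but it is empty once that loss exceeds a constant. Theorems~\ref{thm:main} and~\ref{thm:network}(b) cover that regime, at the price of measuring errors away from the noised data, and part (c) shows that some such price must be paid. Wasserstein bounds can also discount late errors, but they involve exponentials of Lipschitz constants \citep{kwon2022} or a travel distance that grows with the dimension \citep{oko2023}. \citet{kingma2023} showed that a monotone weighting of the loss is an average of variational bounds for the sampler's \emph{intermediate} states. Our bound concerns the finished images.

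\para{Numbers of steps.}
General guarantees for DDPM need a number of steps about linear in $d$ \citep{benton2024}. Bounds free of the ambient dimension are known for isotropic Gaussian components \citep{li2025gmm}, and in terms of the data's entropy \citep{aghapour2026}, its intrinsic dimension \citep{iguchi2026}, or, for a higher-order solver, a power of $R/\sigma_{\min}$ \citep{gatmiry2026}. These works control the output in a stronger sense than we do. None gives a step count like that of Theorem~\ref{thm:sampler} for general full-dimensional components.

\para{Borrowed tools.}
Expanding a relative entropy in both directions of time is due to \citet{follmer1985}. Trading a displacement for added noise is the log-Harnack inequality \citep{wang2010}, which we use in the form given by \citet{altschuler2023}. The same trade underlies privacy amplification by iteration \citep{feldman2018}, where the steps are assumed to be contractions. Appendix~\ref{app:sampler} uses the coordinates of stochastic localisation \citep{eldan2013,montanari2023}.

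\section{Limitations}

\begin{itemize}[leftmargin=*]
\item \emph{Labels.} Generated images are labelled after re-noising. A classifier that relies on fine texture may label them differently, even if it agrees on real images.
\item \emph{Deterministic samplers.} Their step errors are infinite, so our results do not apply to them.
\item \emph{Networks.} We report no experiments, and have not tested whether trained networks satisfy Equation~\eqref{eq:slope}.
\item \emph{Step counts.} The exponents in Theorem~\ref{thm:sampler} are far too large for practical use, and we have no matching lower bound. We could not decide whether the theorem holds for all bounded data.
\end{itemize}

\section{Conclusion}

Can late errors change what a diffusion model draws? They can, but only by being large. An error at noise level $\sigma$ counts against a decision made at level $s$ with a weight of about $(\sigma/s)^2$, whatever the data, the dimension and the steepness of the denoiser. A model can therefore be wrong by many nats about texture and still commit as its data do. For the same reason, its class balance is cheap to repair only before the decision is over.

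\appendix

\section{The Weighted Bound}
\label{app:main}

\subsection{Two inequalities}

Let $\mathsf W^2(\alpha,\beta)$ be the infimum of $\E|A-B|^2$ over couplings of $\alpha$ and $\beta$. It is jointly convex, and does not increase when both laws are convolved with the same measure. The inequality of \citet{talagrand1996} states that
\begin{equation}
\mathsf W^2\big(\alpha,\mathcal N(x,tI)\big)\le2t\,\KL\big(\alpha\,\|\,\mathcal N(x,tI)\big).
\label{eq:talagrand}
\end{equation}
The log-Harnack inequality states that for all laws $\alpha,\beta,\rho$ and all $u>0$,
\begin{equation}
\KL(\alpha*\gamma_u\,\|\,\rho*\gamma_u)\le\KL(\beta\,\|\,\rho)+\frac{\mathsf W^2(\alpha,\beta)}{2u}.
\label{eq:harnack}
\end{equation}
To see it, take a coupling $(A,B)$ of $\alpha$ and $\beta$, and let $B'\sim\rho$. By the chain rule and convexity, the divergence of $(B,A+\sqrt u\,\xi)$ from $(B',B'+\sqrt u\,\xi)$ is at most $\KL(\beta\|\rho)+\E|A-B|^2/2u$. Now discard the first coordinate.

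\subsection{Proof of Theorem~\ref{thm:main}}

We may assume that every $a_j$ is finite. Write $\nu_j=\Law(X_j)$ and $\Delta_j=t_{j+1}-t_j$, and define
\[
S_j=\sum_{k\ge j:\ \varphi_k<1}\frac{\Delta_k}{\varphi_k},\qquad F_j=\KL(\nu_j\,\|\,p_{t_j}),\qquad G_j=\KL(\nu_j*\gamma_{S_j}\,\|\,p_{t_j}*\gamma_{S_j}).
\]
Data processing gives $G_j\le F_j$. We show that $\Psi_j=\varphi_jF_j+(1-\varphi_j)G_j$ satisfies
\begin{equation}
\Psi_j\le\Psi_{j+1}+\varphi_ja_j\qquad(j<n).
\label{eq:potential}
\end{equation}
Since $\Psi_n=a_n$ and $G_0\le\Psi_0$, this proves the theorem for $S=S_0=S(\varphi)$. A larger $S$ only lowers the divergence.

\emph{The plain divergence.} Let $b_j=\E\,\KL\big(\Law(X_{j+1}\mid X_j)\,\|\,\mathcal N(X_j,\Delta_jI)\big)$ be the error of the step read in the noising direction. Expand the divergence of $(X_j,X_{j+1})$ from $(Y_{t_j},Y_{t_{j+1}})$ by the chain rule, in both orders:
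\begin{equation}
F_j+b_j=F_{j+1}+\E\,\KL\big(\Law(X_j\mid X_{j+1})\,\|\,P_j(\cdot\mid X_{j+1})\big)\le F_{j+1}+a_j.
\label{eq:twoways}
\end{equation}
The inequality is convexity. In particular, all $F_j$ and $b_j$ are finite. If $\varphi_j=1$, then $\varphi_{j+1}=1$ and Equation~\eqref{eq:potential} follows.

\emph{The re-noised divergence.} Suppose $\varphi_j<1$. Applying Equation~\eqref{eq:talagrand} given $X_j$ and averaging, we get $\mathsf W^2(\nu_j*\gamma_{\Delta_j},\nu_{j+1})\le2\Delta_jb_j$. Use Equation~\eqref{eq:harnack} with
\[
\alpha=\nu_j*\gamma_{\Delta_j+S_{j+1}},\qquad\beta=\nu_{j+1}*\gamma_{S_{j+1}},\qquad\rho=p_{t_{j+1}}*\gamma_{S_{j+1}},\qquad u=\Delta_j\frac{1-\varphi_j}{\varphi_j}.
\]
Since $\Delta_j+S_{j+1}+u=S_j$ and $p_{t_{j+1}}=p_{t_j}*\gamma_{\Delta_j}$, the result is
\begin{equation}
G_j\le G_{j+1}+\frac{\varphi_j}{1-\varphi_j}\,b_j.
\label{eq:G}
\end{equation}

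\emph{Adding them.} Multiply Equation~\eqref{eq:twoways} by $\varphi_j$ and Equation~\eqref{eq:G} by $1-\varphi_j$. In the sum $b_j$ cancels, leaving
\[
\Psi_j\le\varphi_jF_{j+1}+(1-\varphi_j)G_{j+1}+\varphi_ja_j=\Psi_{j+1}-(\varphi_{j+1}-\varphi_j)(F_{j+1}-G_{j+1})+\varphi_ja_j.
\]
Both factors of the subtracted product are nonnegative, which gives Equation~\eqref{eq:potential}. $\square$

\subsection{Proof of Corollary~\ref{cor:cont}}

We may assume that the weighted integral is finite. Then so is the unweighted one, because $\varphi\ge\varphi(t_0)>0$. Observe the sampler on a grid. By Girsanov's theorem and data processing, $a_j\le\frac12\int_{t_j}^{t_{j+1}}\E|e_t|^2\dd t$ for $j<n$. Take $\varphi_j=\varphi(t_{j+1})$ for $j<n$. If $\varphi_j<1$, then $\varphi\le\varphi_j<1$ on the whole step, so the resolution on the grid is at most $S(\varphi)$. Apply Theorem~\ref{thm:main} and let the mesh tend to zero. A monotone function is continuous almost everywhere, so dominated convergence gives Equation~\eqref{eq:cont}. $\square$

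\subsection{Proof of Proposition~\ref{prop:sharp}}

Let $\mu=\mathcal N(0,v)$, start from $p_T$, and put $k(t)=(v+t_0)/(v+t)$. The score is $-x/(v+t)$, so a deterministic error shifts the output by $\int k(t)e_t\,\dd t$ and leaves its variance unchanged. Choose $e_t=k(t)/\varphi(t)$, and let $J=\int_{t_0}^Tk^2/\varphi$. The two sides of Equation~\eqref{eq:cont} are $J^2/(2(v+t_0+S))$ and $J/2$. The assumed inequality therefore reads $J\le C(v+t_0+S)$.

For $C=1$, let $T\to\infty$. Since $\int_{t_0}^\infty k^2=v+t_0$, we get $S\ge\int k^2(1/\varphi-1)$. As $v\to\infty$ this becomes $S\ge\int(1/\varphi-1)\ge S(\varphi)-r$. For general $C$, take $v=r$ and $T\ge r$. Then $k\ge\frac12$ on $[t_0,r]$, so $S(\varphi)/4\le J\le C(2r+S)$. $\square$

\subsection{Proof of Theorem~\ref{thm:committor}}

Condition on $X_i,\dots,X_n$ and write $x=X_i$. Given $Y_{t_i}=x$, the clean image $y$ has its posterior law $\pi_x$, and $(Y_t)_{t\le t_i}$ is a Brownian bridge from $y$ to $x$. Change variables by
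\[
t'=\frac t{1-t/t_i},\qquad Y'_{t'}=\frac{Y_t-(t/t_i)\,x}{1-t/t_i}.
\]
A covariance computation shows that $Y'-y$ is a standard Brownian motion independent of $y$. So $Y'$ is the noising process of the data $\pi_x$. By the Markov property, its exact reverse steps are the $P_j$ in the new coordinates.

Transform $X_{i-1},\dots,X_0$ in the same way. This gives a sampler for $\pi_x$, whose step errors average to $a_0,\dots,a_{i-1}$ over the conditioning. The last of these is its initial error, and $\varphi_{i-1}=1$. Steps with $\varphi_j<1$ lie in $t\le t_i/2$, where $\dd t'/\dd t\le4$, so the new resolution is at most $4S(\varphi)\le s^2$. Apply Theorem~\ref{thm:main} with $S=s^2/(1-t_0/t_i)^2$, undo the affine map, and average. This is the first bound.

The divergence of $(X_i,\dots,X_n)$ from $(Y_{t_i},\dots,Y_{t_n})$ is $\sum_{j\ge i}a_j$, and $\varphi_j=1$ for these $j$. By the chain rule, adjoining $X_0+s\xi$ and $Y_{t_0}+s\xi$ raises it to at most $\sum_{j}\varphi_ja_j$. Apply $\hat c$ to the new coordinate and use Pinsker's inequality. On the side of the data, replacing the label by the true class costs at most $\varepsilon$. $\square$

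\section{From the Training Loss to the Sampler's States}
\label{app:network}

This appendix proves Theorem~\ref{thm:network}.

\para{Part (a).}
Let $\mathbb P$ and $\mathbb Q$ be the path laws of the exact and the learned sampler. By Girsanov's theorem, the likelihood ratio $Z=\dd\mathbb Q/\dd\mathbb P$ of the trajectory so far is a continuous $\mathbb P$-martingale that starts at one. Stop it when it first reaches $2$, and let $Z_*$ be its final value.

The law $\mathbb Q'=Z_*\mathbb P$ describes a sampler that uses $\hat D$ until the stop and $D$ afterwards. Since $Z_*\le2$, its weighted error is at most $2\mathcal L_\varphi$. By Corollary~\ref{cor:cont} and Pinsker's inequality, its re-noised output is within $\sqrt{\mathcal L_\varphi}$ of $p*\gamma_S$.

The laws $\mathbb Q$ and $\mathbb Q'$ agree on paths that never stop, so $\TV(\mathbb Q,\mathbb Q')\le\mathbb Q(\text{stop})=2\,\mathbb P(\text{stop})$. The function $z-1-\log z$ is nonnegative and $\E_{\mathbb P}Z_*=1$. Hence
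\[
(1-\log2)\,\mathbb P(\text{stop})\le\E_{\mathbb P}[-\log Z_*]\le\mathcal L_1.
\]
Finally, $2/(1-\log2)<7$. $\square$

\para{Part (b).}
By Girsanov's theorem and Pinsker's inequality, the distance between $\Law(X_r)$ and $p_r$ is at most the first term of the bound. The sampler is Markov, so at that cost we may assume $X_r\sim p_r$. Let $\delta(t)=\|(\hat D-D)(X_t,t)\|_2$, which is bounded on $[t_0,r]$, and $F(t)=\KL(\Law(X_t)\,\|\,p_t)$. Then
\begin{equation}
2F(t)\le\int_t^r\frac{\delta(u)^2}{u^2}\,\dd u.
\label{eq:F}
\end{equation}

Given $X_t$, draw $\tilde y$ from the posterior law of the clean image at that point. The divergence of $(\tilde y,X_t)$ from $(y,Y_t)$ is then exactly $F(t)$. Expanding it in the other order gives $\E\,\KL(\Law(X_t\mid\tilde y)\,\|\,\mathcal N(\tilde y,tI))\le F(t)$. By Equation~\eqref{eq:talagrand} we can write
\[
X_t=\tilde y+\sqrt t\,\xi+U,\qquad\E|U|^2\le2tF(t),
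\]
with $\xi$ independent of $\tilde y$. Apply Equation~\eqref{eq:slope} given $\tilde y$, and then the triangle inequality in $L^2$:
\[
\delta(t)\le\delta_*(t)+L\sqrt{2tF(t)}.
\]
Now take norms in $L^2([t_0,r],\dd t/t)$. By Equation~\eqref{eq:F} and Fubini's theorem, $\int2F(t)\,\dd t\le\int\delta(u)^2\,\dd u/u$. The last term therefore has norm at most $L$ times that of $\delta$, and
\[
\int_{t_0}^r\delta(t)^2\,\frac{\dd t}t\le\frac1{(1-L)^2}\int_{t_0}^r\delta_*(t)^2\,\frac{\dd t}t.
\]
Corollary~\ref{cor:cont} on $[t_0,r]$ with $\varphi(t)=t/r$, and Pinsker's inequality, give the second term. $\square$

\para{Part (c).}
Let $\mu$ be the point mass at $0\in\R$, so that $D=0$, and take $r=T=1$. For a small $\kappa>0$, let $\hat D(x,t)=Lx$ when $t\le\kappa$ and $\hat D=0$ otherwise. Equation~\eqref{eq:slope} holds with $\delta_*(t)=L\sqrt t\,\mathbf 1\{t\le\kappa\}$, so the two integrals are $0$ and at most $L^2\kappa$. Below $\kappa$ the drift is $(L-1)x/t$. The output is therefore a centred Gaussian with variance at least $\kappa(\kappa/t_0)^{2L-2}$. Choose $t_0=\kappa^{L/(L-1)}$. The variance is then at least $1/\kappa$, while $S=\frac L{L-1}\log(1/\kappa)$. As $\kappa\to0$, the distance tends to one. $\square$

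\section{The DDPM Sampler}
\label{app:sampler}

This appendix proves Theorem~\ref{thm:sampler}. The letter $C$ denotes universal constants.

\subsection{Coordinates}

Number the steps in the order of generation. Put $\tau_k=1/t_{n-k}$, $\theta_k=\tau_kX_{n-k}$ and $H_k=\tau_{k+1}-\tau_k=h\tau_k$. Let
\[
V(\theta,\tau)=\log\int e^{\theta\cdot y-\tau|y|^2/2}\,\mu(\dd y).
\]
Its gradient $m$ and Hessian $A$ in $\theta$ are the mean and covariance of the posterior, so $|m|\le R$ and $\tr A\le R^2$. Equation~\eqref{eq:ddpm} becomes
\[
\theta_{k+1}=\theta_k+H_k\,m(\theta_k,\tau_k)+\sqrt{H_k}\,\xi_k.
\]
The exact step uses a draw from the posterior in place of its mean. Let $\ell_k=a_{n-k-1}$ be the error of this step. We continue the chain, and define $\ell_k$, for all $k\ge0$.

Between grid points we interpolate by $\dd\theta=u\,\dd\tau+\dd W$, where $u$ is the value of $m$ at the last grid point. Since $\partial_\tau V+\frac12\tr A=-\frac12|m|^2$, It\^o's formula gives
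\begin{equation}
\dd V=m\cdot\dd\theta-\tfrac12|m|^2\dd\tau,\qquad\dd m=A\,\dd W+A(u-m)\,\dd\tau.
\label{eq:ito}
\end{equation}

Define $V_c,m_c,A_c$ in the same way for each component $c$. They also satisfy Equation~\eqref{eq:ito}. A log-concave measure multiplied by $e^{\theta\cdot y-\tau|y|^2/2}$ has covariance at most $I/\tau$ \citep{brascamp1976}, so
\begin{equation}
A_c\preceq I/\tau,\qquad\tr A_c^2\le R^2/\tau.
\label{eq:bl}
\end{equation}
This is our only use of log-concavity. Let $w_c$ be the posterior weight of component $c$. Then $m=\sum_cw_cm_c$ and $\nabla w_c=w_c(m_c-m)$. The \emph{between-component variance} is
\[
B=\sum_cw_c|m_c-m|^2\le R^2,
\]
and $B_k$ denotes its value at $(\theta_k,\tau_k)$.

\subsection{The error of one step}

\begin{lemma}
\label{lem:step}
$\ell_k\le\frac14H_k^2R^4$, and also $\ell_k\le H_k\big(\frac12\E B_k+\frac14hR^2\big)$.
\end{lemma}

\emph{Proof.} Condition on $\theta_k$. Relative to $\mathcal N(\theta_k,H_kI)$, the exact step has density $\exp(V(\cdot,\tau_{k+1})-V(\theta_k,\tau_k))$. By Equation~\eqref{eq:ito}, the divergence of the sampler's step from it is $\frac12\int\E|m-u|^2\dd\tau$, integrated over the step. Moreover,
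\[
\frac{\dd}{\dd\tau}\E|m-u|^2=\E\big[\tr A^2-2(m-u)^\top A(m-u)\big]\le\E\tr A^2\le R^4.
\]
As $m=u$ at the start, the first bound follows. The same computation for component $c$, with Equation~\eqref{eq:bl}, bounds the divergence from that component's exact step by $\frac12H_k|m_c-u|^2+H_k^2R^2/4\tau_k$, with $m_c$ taken at the start. The exact step of $\mu$ is the mixture of these steps with weights $w_c$, so convexity gives the second bound. $\square$

\subsection{Over a short window, components act like points}

Fix a grid point $\tau_k$, condition on $\theta_k$, and consider the window $[\tau_k,\tau_k+\Delta]$ with $\Delta\le\tau_k$. Let $v_c=m_c(\theta_k,\tau_k)$. The \emph{frozen model} replaces each component by the point $v_c$. Its weights are
\[
\bar w_c(\theta,\tau)\propto w_c(\theta_k,\tau_k)\exp\big(v_c\cdot(\theta-\theta_k)-\tfrac12(\tau-\tau_k)|v_c|^2\big),
\]
and we put $\bar m=\sum_c\bar w_cv_c$ and $\bar B=\sum_c\bar w_c|v_c-\bar m|^2$.

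\begin{lemma}
\label{lem:freeze}
Let $\beta=\sqrt{\lambda\Delta/\tau_k}$. At every time in the window, along the sampler,
\[
\big\|\max_c|m_c-v_c|\big\|_2\le C\beta R,\qquad\frac{\|m-\bar m\|_2}R+\frac{\|B-\bar B\|_2}{R^2}\le C\beta\,(\lambda+\Delta R^2).
\]
\end{lemma}

\emph{Proof.} For a continuous martingale $N$ in $\R^d$ started at zero and $q\ge2$, the Burkholder--Davis--Gundy inequality states that $\|\sup|N|\|_q\le C\sqrt q\,\|(\tr\langle N\rangle)^{1/2}\|_q$, with $C$ independent of $d$ \citep{barlow1982,kallenberg1991}. We use $q=\lambda\ge2$.

Let $\rho_c$ be the supremum of $|m_c-v_c|$ over the window. Equations~\eqref{eq:ito} and~\eqref{eq:bl} give
\[
\|\rho_c\|_\lambda\le CR\sqrt{\lambda\Delta/\tau_k}+2R\Delta/\tau_k\le C\beta R.
\]
By Equation~\eqref{eq:ito} again, the unnormalised log-weights of component $c$ in the two models differ by
\[
\int(m_c-v_c)\cdot\Big(\dd W+\big(u-\tfrac12(m_c+v_c)\big)\dd\tau\Big).
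\]
The supremum $\zeta_c$ of the absolute value of this integral satisfies
\[
\|\zeta_c\|_\lambda\le(C\sqrt{\lambda\Delta}+2R\Delta)\,\|\rho_c\|_\lambda\le C\beta(\lambda+\Delta R^2).
\]
Taking a maximum over $c$ multiplies these bounds by at most $K^{1/\lambda}\le e$. So they also hold for $\rho=\max_c\rho_c$ and $\zeta=\max_c\zeta_c$.

Changing all log-weights by at most $\zeta$ changes the normalised weights by at most $2\zeta$ in $\ell^1$. Hence $|m-\bar m|\le\rho+2R\zeta$. From $B=\sum_cw_c|m_c|^2-|m|^2$ we also get $|B-\bar B|\le4R\rho+6R^2\zeta$. $\square$

\subsection{Long steps miss the boundaries}

\begin{lemma}
\label{lem:long}
$\E B_{k+1}\le CR\sqrt{\lambda/H_k}+C\lambda hR^2$.
\end{lemma}

\emph{Proof.} Use the window of length $H_k$ that starts at $\tau_k$. At its end,
\[
B=\sum_cv_c\cdot\nabla w_c+\sum_cw_c(m_c-v_c)\cdot(m_c-m).
\]
Gaussian integration by parts in $\xi_k$ shows that the first sum has mean
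\[
H_k^{-1/2}\,\E\sum_cw_c\,v_c\cdot\xi_k\le H_k^{-1/2}\,\E\max_cv_c\cdot\xi_k\le R\sqrt{2\lambda/H_k}.
\]
The second sum is at most $\frac12\max_c|m_c-v_c|^2+\frac12B$. Rearrange and apply Lemma~\ref{lem:freeze}. $\square$

\subsection{Medium steps cannot linger on them}

\begin{lemma}
\label{lem:medium}
Let $0<\eta\le1$, $h\le\eta^{24}/\lambda^{12}$ and $M=\lceil\lambda^2/\eta^4\rceil$. If $\eta\le H_kR^2\le\lambda/\eta^2$, then
\[
\frac1M\sum_{j=M}^{2M-1}\E B_{k+j}\le C\eta R^2.
\]
\end{lemma}

\emph{Proof.} Write $H=H_k$, $z=HR^2$, $r_j=\tau_{k+j}-\tau_k$ and $\Delta=r_{2M}$. Since $2Mh\le\frac12$, we have $(1+h)^{2M}\le2$. So the steps of this window lie in $[H,2H]$, and $\Delta\le\min(4MH,\tau_k)$. Condition on $\theta_k$. Let $\bar\theta_0=\theta_k,\bar\theta_1,\dots,\bar\theta_{2M}$ be the chain that uses $\bar m$ in place of $m$, and let $\bar B_j=\bar B(\bar\theta_j,\tau_{k+j})$. With $\ent$ the differential entropy, define the excess entropy
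\[
\mathcal E_j=\ent(\bar\theta_j)-\ent(\gamma_{r_j})\qquad(j\ge1),\qquad\text{so that }\mathcal E_1=0.
\]

\emph{Lingering creates entropy.} The deterministic part of a step, $\theta\mapsto\theta+H_{k+j}\bar m$, is the gradient of a strongly convex function and hence a diffeomorphism. The matrix $\nabla\bar m$ is positive semidefinite with trace $\bar B$, so the Jacobian determinant is at least $1+H\bar B$.

For the noisy part we use the Shannon--Stam inequality \citep{dembo1991}: if $X$ and $X'$ are independent and $0\le\alpha\le1$, then
\[
\ent(\sqrt\alpha X+\sqrt{1-\alpha}\,X')\ge\alpha\ent(X)+(1-\alpha)\ent(X').
\]
Take for $X$ the result of the deterministic part divided by $\sqrt{r_j}$, for $X'$ the fresh Gaussian, and $\alpha=r_j/r_{j+1}$. This gives
\[
r_{j+1}\mathcal E_{j+1}\ge r_j\mathcal E_j+r_j\,\E\log(1+H\bar B_j).
\]
Sum over $1\le j<2M$ and keep the terms with $j\ge M$, for which $r_j\ge\Delta/4$. Since $\log(1+H\bar B)\ge H\bar B/(1+z)$,
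\begin{equation}
\frac H{1+z}\sum_{j=M}^{2M-1}\E\bar B_j\le4\,\mathcal E_{2M}.
\label{eq:entlow}
\end{equation}

\emph{There is little room for entropy.} The increment $\bar\theta_{2M}-\theta_k$ is the sum of a vector with law $\gamma_\Delta$ and a point of $\mathcal C=\Delta\cdot\operatorname{conv}\{v_c\}$. Its mean squared distance from $\mathcal C$ is therefore at most $d\Delta$. The inequality of \citet{vitale1996} states that for a compact convex set $\mathcal K$,
\[
\log\E\exp\sup_{x\in\mathcal K}\big(x\cdot\xi-\tfrac12|x|^2\big)\le\E\sup_{x\in\mathcal K}x\cdot\xi.
\]
For $\mathcal K=\mathcal C/\sqrt\Delta$ the right side is at most $R\sqrt{2\lambda\Delta}$, so
\[
\int e^{-\dist(\theta,\mathcal C)^2/2\Delta}\,\dd\theta\le(2\pi\Delta)^{d/2}e^{R\sqrt{2\lambda\Delta}}.
\]
The entropy of the increment is at most its cross-entropy against the density proportional to this integrand. The terms involving $d$ add up to $\ent(\gamma_\Delta)$, so $\mathcal E_{2M}\le R\sqrt{2\lambda\Delta}$. With Equation~\eqref{eq:entlow},
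\begin{equation}
\frac1M\sum_{j=M}^{2M-1}\E\bar B_j\le12R^2\,\frac{1+z}{\sqrt z}\sqrt{\frac\lambda M}\le24\eta R^2,
\label{eq:frozen}
\end{equation}
where we used $(1+z)/\sqrt z\le2\sqrt\lambda/\eta$.

\emph{Back to the true chain.} Put $\Gamma=\lambda^3/\eta^6$. Then $\Delta R^2\le8\Gamma$ and $\beta^2\le4\lambda Mh\le8\eta^2/\Gamma^3$. The second bound of Lemma~\ref{lem:freeze} is therefore at most $C\eta/\sqrt\Gamma$. The two chains have Gaussian steps with equal variances, so the divergence of the true chain from the frozen one over the window is
\[
\frac12\sum_{j<2M}H_{k+j}\,\E|(m-\bar m)(\theta_{k+j},\tau_{k+j})|^2\le C\Delta R^2\eta^2/\Gamma\le C\eta^2.
\]
Their laws are thus within $C\eta$ in total variation. Since $0\le\bar B\le R^2$, Equation~\eqref{eq:frozen} also holds along the true chain, with a larger constant. By Lemma~\ref{lem:freeze}, replacing $\bar B$ by $B$ there costs at most another $C\eta R^2$. $\square$

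\subsection{Proof of Theorem~\ref{thm:sampler}}

Divide the steps into consecutive blocks of $M$, with $M$ as in Lemma~\ref{lem:medium}. Across two neighbouring blocks, step sizes differ by a factor of at most two. We claim that in every block
\[
\sum\ell_i\le C\eta R^2\sum H_i.
\]
In the first block $H_iR^2\le2hR^2/T\le2\eta$, and the first bound of Lemma~\ref{lem:step} gives the claim. For any later block, let $k$ be the first index of the block before it.
\begin{itemize}[leftmargin=*]
\item If $H_kR^2<\eta$, the first bound of Lemma~\ref{lem:step} applies again.
\item If $\eta\le H_kR^2\le\lambda/\eta^2$, combine its second bound with Lemma~\ref{lem:medium}.
\item If $H_kR^2>\lambda/\eta^2$, combine its second bound with Lemma~\ref{lem:long}.
\end{itemize}
Summing over blocks gives $\sum_{i\le k}\ell_i\le C\eta R^2\tau_k$ for every $k$. In the original numbering, for every $u>0$,
\begin{equation}
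\sum_{j<n:\ t_{j+1}\ge u}a_j\le\frac{C\eta R^2}{\max(u,t_0)}.
\label{eq:cumulative}
\end{equation}
By convexity, the initial error is $a_n=\KL(\gamma_T\,\|\,p_T)\le R^2/2T\le\varepsilon^2/2$.

Now let $r=s^2/\Lambda\ge t_0$ and $\varphi_j=\min(1,t_{j+1}/r)$ for $j<n$. Since $(t_{j+1}-t_j)/t_{j+1}\le\log(t_{j+1}/t_j)$, the resolution is at most $r\log(r/t_0)\le s^2$. By Equation~\eqref{eq:cumulative},
\[
\sum_{j<n}\varphi_ja_j=\frac1r\int_0^r\sum_{j<n:\ t_{j+1}\ge u}a_j\,\dd u\le\frac{C\eta R^2}r\Big(1+\log\frac r{t_0}\Big)\le\frac{C\eta R^2\Lambda^2}{s^2}\le\frac{\varepsilon^2}2,
\]
provided the constant in the definition of $\eta$ is small enough. Theorem~\ref{thm:main} gives the first conclusion. Equations~\eqref{eq:standard} and~\eqref{eq:cumulative} give $\KL(\nu\|p)\le\varepsilon^2/2+C\eta R^2/t_0\le\varepsilon^2s^2/t_0$, which is the second. The grid reaches $R^2/\varepsilon^2$ after $O\big(1+h^{-1}\log(R/(\varepsilon\sigma_{\min}))\big)$ steps. $\square$

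\end{document}
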